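\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ee}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\sL}{\mathscr L}
\newcommand{\sM}{\mathscr M}

\begin{document}

\title{\textbf{Dense Block Trades and Classical Solutions in a Class of Dynamic Equilibrium Limit Order Books}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the optimal execution problem of Ma, Wang and Zhang for a class of additive order books with constant positive price drift. We assume that the terminal penalty continues the price schedule of the book, and that the outside orders are bounded and satisfy two explicit conditions, which hold when the drift is small and cancellations are rare enough. As in their verification theorem, a block is charged the limiting cost of a rapid sequence of small trades. We also allow a block at the deadline, which does not change the value.

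In this class the value function is a classical solution of the quasi-variational inequality if and only if the order size law has no negative atom. For finitely supported laws with two incommensurable sizes of opposite signs, and also for a generic order size density in the sense of Baire category, the unique optimal strategy has a dense set of jumps in every period of active trading between two orders. At a residual set of times in such a period the inaction region has infinitely many components. In an explicit family with lot size $1/n$, at least $cn-1$ blocks occur with probability at least $e^{-1}$.
\end{abstract}

\noindent{\bf Keywords:} Limit order book, optimal execution, singular control, inaction region, classical solution, semiconcavity.

\noindent{\it 2020 AMS Mathematics subject classification:} 93E20, 49L20, 91G15.

\section{Introduction}

Much of the literature on optimal execution in a limit order book arrives at the same picture of an optimal strategy: a block at the start, a block at the end, and continuous trading in between. This is the solution of Obizhaeva and Wang \cite{OW}, and for a book of general shape one further block is enough \cite{PSS}. When liquidity varies, one expects a single boundary to separate the states where the investor waits from those where she buys. Results of this kind are proved in \cite{FSU1,CHLP}.

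In the model of Ma, Wang and Zhang \cite{MWZ} (see also \cite{MN}), the best ask price is a function $U(X,Q)$ of the fundamental price $X$ and of the depth $Q$, the number of shares in the book. The other participants move $Q$ by a compound Poisson flow of orders with size law $\nu$, and $Q$ is truncated at zero. The authors show that the value function is Lipschitz in the state variables, and they study it as a viscosity solution of a quasi-variational inequality (QVI). To construct an optimal strategy they assume that the QVI has a classical solution, and they leave open whether it does. They also leave open whether the inaction region is connected, and point out that otherwise the strategy might jump several times, perhaps infinitely often, between two consecutive orders \cite[Remark 7.5]{MWZ}.

We answer both questions for a class of books $U(x,q)=x+u(q)$. The premium $u$ is any positive $C^2$ function with $u'<0<u''$, the price has a constant positive drift, and the terminal penalty continues the schedule $u$ beyond the empty book. The law $\nu$ has bounded support and satisfies condition (A2) below. For every $u$, every horizon and every target, this condition holds if the drift is small and the orders are positive apart from sufficiently rare cancellations. We use the cost functional of the verification theorem in \cite{MWZ}, with a final block allowed at the deadline; \S2 explains why this is needed.

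Our first aim is to decide when the value function is smooth. We show that in this class it is always semiconcave in the inventory and the depth, and that it is a classical solution {\it if and only if $\nu$ has no negative atom}. If $\nu$ is finitely supported and charges a positive and a negative size with irrational ratio, then its kinks are dense in the inaction region. Thus the Lipschitz estimate of \cite{MWZ} cannot be improved to $C^1$, even on some open part of the inaction region, and even for analytic coefficients.

Our second aim is to describe the optimal strategy, which is unique. Without cancellations it is a barrier strategy, and the investor is idle between orders. With cancellations, once she has bought after an order, she goes on buying until the next order arrives, the target is reached, or time runs out. For the incommensurable laws just mentioned, {\it her jump times are dense in this period}. The depths she visits form a nowhere dense set of positive measure, and at a residual set of times the inaction region has infinitely many components. The same holds for a generic density in $L^1$, although the value function is then a classical solution. So the regularity assumed in \cite{MWZ} does not restore the usual picture on any subinterval of the trading period. If orders come in lots of size $\delta$, we obtain a lower bound of order $1/\delta$ on the number of blocks per unit of continuously traded volume.

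The cause is the truncation at zero. A cancellation that exactly empties the book puts a concave kink in the cost of waiting. The kink is inherited by each depth from which a finite sequence of orders empties the book exactly while the investor waits. A minimizer cannot sit at a concave kink, so the investor has to jump over all these depths. Most of the work goes into showing that the kinks survive and that she does have to cross them.

The closest earlier results that we know are the following. Fruth, Sch\"oneborn and Urusov \cite{FSU2} found multiple wait regions in a block-shaped book with stochastic depth. Ackermann, Kruse and Urusov \cite{AKU} found an optimal strategy with an interior jump for continuous inputs, using a random target. De Angelis, Ferrari and Moriarty \cite{DFM} solved a nonconvex singular control problem with a disconnected action region and discontinuous optimal controls. In insurance, compound Poisson claims lead to band strategies for dividends; an example with four bands is computed in \cite{AG}, and the trace of a fixed claim size on the action region is seen numerically in \cite{AAM}. We know of no earlier execution model in which time-homogeneous smooth coefficients and two order sizes force a dense set of blocks while no order arrives. Two standard ideas enter our proofs: increasing differences give monotone minimizers \cite{Topkis}, and semiconcave functions are differentiable at interior minima \cite{CS}.

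We set up the problem in \S2. In \S3 we study a reduced equation in which the investor minimizes her instantaneous cost, and in \S4 we verify that it gives the value and the optimal strategy. The criterion for a classical solution is proved in \S5, and the results on block trades in \S6.

\section{Preliminaries}

Let $W$ be a Brownian motion and $Y$ an independent compound Poisson process with jump law $\nu$, and let $\mathbb F$ be their augmented filtration. We choose the unit of time so that $Y$ has intensity one. A jump of $Y$ is called an {\it order}, and a negative order a {\it cancellation}. The investor has to buy $K>0$ shares by time $T>0$.

\medskip\noindent{\bf 1. The Price and the Book.} We make the following assumption on the fundamental price $X$, the best ask price $U$, and the penalty $g(x,y)$ for $y$ missing shares.

\begin{description}
\item[(A1)] (i) $dX_s=m\,ds+\sigma(s,X_s)dW_s$, where $m>0$, and $\sigma$ is continuous, uniformly Lipschitz in $x$, and zero at $x=0$.

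(ii) For some $u\in C^2(\R)$ with $u>0$, $u'<0<u''$ and $u(0)=1$,
\[
U(x,q)=x+u(q),\qquad g(x,y)=xy+\int_{-y}^0u(\eta)\,d\eta .
\]
\end{description}
The condition $u(0)=1$ only fixes the unit of money. We put $F(q):=\int_0^qu(\eta)d\eta$.

\begin{rem}\label{rem-H}
These data satisfy (H1)--(H3) of \cite{MWZ}, except that the Lipschitz constant of $g$ in $y$ grows with $x$, as it must when $g(x,y)\ge xy$ and $g(x,0)=0$. To meet those hypotheses to the letter, take $\sigma=0$ for $x\ge\bar x$ and replace $x$ by $x\wedge(\bar x+mT)$ in $U$ and $g$. Nothing changes on the invariant set of prices $\{x\le \bar x+mt\}$.
\end{rem}

\noindent{\bf 2. Strategies and Costs.} Fix an initial time $t<T$, price $x>0$, inventory $k\in[0,K]$ and depth $q\ge0$. Let $\tau_0:=t$ and let $\tau_1<\tau_2<\cdots$ be the order times after $t$. A strategy is an adapted, left continuous, nondecreasing process $\pi$ with $\pi_t=k$ and $\pi_T\le K$. The depth is given by $Q_t=q$ and
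\[
Q_s=Q_{\tau_i}-(\pi_s-\pi_{\tau_i}),\quad \tau_i<s<\tau_{i+1};\qquad Q_{\tau_{i+1}}=(Q_{\tau_{i+1}-}+\Delta Y_{\tau_{i+1}})^+ .
\]
The strategy is admissible if $Q\ge0$. A {\it block} is a jump $\Delta\pi_s=\pi_{s+}-\pi_s>0$, and $\pi^c$ is the continuous part of $\pi$. The cost is
\begin{equation}\label{J1}
J^1(\pi):=\E\Big\{\int_t^TU(X_s,Q_s)d\pi^c_s+\sum_{t\le s<T}\int_0^{\Delta\pi_s}U(X_s,Q_s-y)dy+g(X_T,K-\pi_T)\Big\},
\end{equation}
and $V(t,x,k,q)$ is its infimum over admissible strategies. In \cite{MWZ} there is also a cost $J\ge J^1$, which charges $\alpha U(X,Q-\alpha)$ for a block of size $\alpha$. It has the same infimum \cite[Theorem 4.2]{MWZ}, because a block can be split into small trades. Optimal strategies are sought there for $J^1$.

\medskip\noindent{\bf 3. The Terminal Condition.} The QVI of \cite{MWZ} is
\begin{equation}\label{QVI}
\min(\sL[V],\sM[V])=0\ \ (k<K,\ q>0),\qquad \sL[V]=0\ \ (q=0),\qquad V=0\ \ (k=K),
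\end{equation}
where
\begin{align*}
\sL[V]&:=\partial_tV+m\partial_xV+\tfrac12\sigma^2\partial_{xx}V+\int\big[V(t,x,k,(q+a)^+)-V(t,x,k,q)\big]\nu(da),\\
\sM[V]&:=U+(\partial_k-\partial_q)V .
\end{align*}
The {\it inaction region} is $\{\sM[V]>0\}$. If $V$ is not differentiable, we read $(\partial_k-\partial_q)V$ as the one-sided derivative in the direction of a purchase.

The terminal condition stated in \cite{MWZ} is $V(T)=g(x,K-k)$. It has to be adjusted before one can ask for a solution that is $C^1$ up to time $T$, since it gives $\sM[V](T)=u(q)-u(k-K)<0$. The reason is that the investor prefers to buy from the book just before $T$. We therefore allow a last block at $T$. This amounts to replacing $g$ by
\begin{equation}\label{ghat}
\hat g(x,r,q):=\min_{0\le y\le r\wedge q}\Big\{\int_0^yU(x,q-\eta)d\eta+g(x,r-y)\Big\}=xr+F(q)-F(q-r),
\end{equation}
where the minimum is attained at $y=r\wedge q$. Let $\hat J$ be \eqref{J1} with terminal cost $\hat g(X_T,K-\pi_T,Q_T)$. Then
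\begin{equation}\label{sameinf}
V(t,x,k,q)=\inf_\pi\hat J(\pi),\qquad t<T.
\end{equation}
Indeed, $\hat J\le J^1$. Conversely, follow $\pi$ up to $T-\eps$, buy the largest admissible block, and stop. Almost surely there is no order in $[T-\eps,T]$ for small $\eps$, so by dominated convergence the cost $J^1$ of this strategy tends to $\hat J(\pi)$.

We set $V(T,x,k,q):=\hat g(x,K-k,q)$ and call a minimizer of $\hat J$ {\it optimal}. A {\it classical solution} is a solution of \eqref{QVI} with this terminal value for which the derivatives in $\sL$ and $\sM$ are continuous up to the boundary, and bounded when $x$ is bounded. The block at $T$ is never counted below.

\medskip\noindent{\bf 4. The Order Flow.} Let $\nu$ be supported in $[-\ell,\ell]$, and put
\[
p:=\nu([-\ell,0)),\qquad f(q):=u(q)-\int u(q+a)\nu(da)-m,\quad q\ge0 .
\]
For $q\ge\ell$, $f(q)$ is the rate at which the ask price is expected to fall while the investor waits. Note that $f(q)\to-m$ as $q\to\infty$.

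\begin{description}
\item[(A2)] (i) There is $\beta>2\ell$ such that $f>0$ on $[0,\beta)$, $f<0$ on $(\beta,\infty)$, and $f'(\beta)<0$.

(ii) $\displaystyle\min_{[0,\ell]}f>p\,\big[e^T\big(u(-K)+2mT\big)-1\big]$.
\end{description}
We assume (A1) and (A2) throughout. Since $f(0)>0$, we have $m<1$.

\begin{rem}\label{rem-A}
(i) If laws $\nu_j$ on $[-\ell,\ell]$ converge weakly to $\nu$ and $p_j\to p$, then $f_j\to f$ uniformly and $f_j'\to f'$ locally uniformly. Hence $\nu_j$ satisfies (A2) for large $j$. In particular (A2) is open in total variation.

(ii) Let $u,K,T$ and a law $\nu^+$ on $(0,\ell]$ be arbitrary. The function $u(q)-\int u(q+a)\nu^+(da)$ is positive, has a negative derivative, and tends to $0$. If $m$ is less than its value at $2\ell$, then $\nu^+$ satisfies (A2). By (i), so does $(1-p)\nu^++p\nu^-$ for all small $p$ and all laws $\nu^-$ on $[-\ell,0)$.

(iii) Given (A2)(i), condition (A2)(ii) also holds whenever $K$ and $T$ are small enough.
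\end{rem}

\section{The Reduced Equation}

We use the remaining time $\theta=T-t$, the remaining quantity $r=K-k$, and the state $z=(r,q)\in S:=[0,K]\times[0,\infty)$. Let $S_+:=(0,K]\times(0,\infty)$, and let $S^\circ$ be the interior of $S$. We regard $F$ as the function $F(z)=F(q)$ on $S$. With $\ee:=(1,1)$, the states that can be reached by a purchase form the segment
\[
I(z):=\{z-y\ee:\ 0\le y\le r\wedge q\}.
\]
For a function $\varphi$ on $S$ we write
\[
P\varphi(z):=\int\varphi(r,(q+a)^+)\nu(da),\quad M\varphi(z):=\min_{I(z)}\varphi,\quad D\varphi(z):=\lim_{y\downarrow0}\frac{\varphi(z-y\ee)-\varphi(z)}y .
\]
We call $\varphi$ {\it $C$-regular} if it is $C$-Lipschitz and $\varphi-C|z|^2/2$ is concave. In that case $D\varphi$ exists on $S_+$.

Let $v_0(z):=F(q)-F(q-r)$. For a bounded continuous function $v$ on $[0,T]\times S$, put
\begin{equation}\label{Phi}
w:=v-F,\qquad h:=mr-F+Pv,\qquad \Phi v(\theta):=e^{-\theta}v_0+\int_0^\theta e^{s-\theta}\big(Mh(s)+F\big)ds .
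\end{equation}
Observe that
\begin{equation}\label{MhF}
(Mh+F)(z)=\min_{0\le y\le r\wedge q}\big\{m(r-y)+F(q)-F(q-y)+Pv(z-y\ee)\big\}.
\end{equation}
Thus $\Phi$ maps bounded continuous functions to bounded continuous functions, and it is a contraction with constant $1-e^{-T}$. Its fixed point solves the {\it reduced equation}
\begin{equation}\label{red}
\partial_\theta w+w=Mh,\qquad w(0,z)=-F(q-r).
\end{equation}

We shall see that $h$ is the cost per unit time of holding a given position. Equation \eqref{red} lets the investor minimize it at each instant, as if she could sell back what she has bought. To show that she never wishes to do so we need monotonicity in $\theta$. For $z\in S_+$ let
\[
\psi(\theta,z):=Dw(\theta,z),\qquad \Psi(\theta,z):=\int_{\{a>-q\}}\psi(\theta,r,q+a)\nu(da),
\]
and let $Z(\theta)$ be the set of $z\in S_+$ that are the only minimizer of $h(\theta,\cdot)$ on $I(z)$.

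\begin{prop}\label{prop-red}
The fixed point $v$ of $\Phi$ has the following properties.

{\rm(i)} The functions $v,w,h,Mh$ are $C_1$-regular in $z$, with $C_1$ depending only on $u,K,T$. Both $v$ and $v-e^{-\theta}v_0$ are nonincreasing in $q$, and $v(\theta,0,q)=0$.

{\rm(ii)} On $S_+$ we have $Dh>0$ for $q<\beta$, and $Dh=f(q)+\Psi$ for $q>\ell$.

{\rm(iii)} The set $Z(\theta)$ increases with $\theta$ and contains $S_+\cap\{q\le\beta\}$. Moreover,
\begin{equation}\label{psi}
0\le\psi(\theta,z)=\int_0^\theta e^{s-\theta}Dh(s,z){\bf 1}_{Z(s)}(z)\,ds\le\theta ,
\end{equation}
and the integrand is nonnegative.

{\rm(iv)} There is $\gamma>0$ such that $\psi(\theta',z)\ge e^{\gamma(\theta'-\theta)}\psi(\theta,z)$ for $\theta\le\theta'$.
\end{prop}

\begin{proof}
Choose $C_0\ge1$ such that $v_0$ and $-F$ are $C_0$-regular, and put $L:=u(-K)+mT$. By (A2)(ii) and $e^T-1\le Te^T$,
\begin{equation}\label{c01}
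c_0:=\min_{[0,\ell]}f-p(L-1)>0,\qquad c_1:=e^{-T}c_0-p(L+m)(1-e^{-T})>0 .
\end{equation}
Let $\cC$ be the set of bounded continuous functions $v$ such that:
\begin{itemize}
\item[(a)] $v(\theta,0,q)=0$, $v$ is nonincreasing in $q$, and its slopes in $r$ lie in $[0,u(-K)+m\theta]$;
\item[(b)] $v(\theta,\cdot)$ is $C_0e^{27\theta}$-regular;
\item[(c)] $\partial_r^-v(\theta,r,0)-(L+m)\theta$ is nonincreasing in $\theta$, for each $r>0$;
\item[(d)] $0\le\psi\le\theta$, and $\psi$ is nondecreasing in $\theta$.
\end{itemize}
These conditions can be written in terms of increments, so $\cC$ is closed. It contains the function equal to $v_0$ for all $\theta$. We take $v\in\cC$ and show that $\tilde v:=\Phi v\in\cC$. The fixed point then belongs to $\cC$, and (i)--(iv) will have been proved along the way.

\smallskip{\it Step 1: the derivative of $h$.} We have $Dv=\psi-u(q)$. Differentiating under the integral,
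\begin{align}
Dh(\theta,z)&=-m+u(q)+\int_{\{a>-q\}}\big[\psi(\theta,r,q+a)-u(q+a)\big]\nu(da)-\nu(\{a\le -q\})\,\partial_r^-v(\theta,r,0)\notag\\
&=f(q)+\Psi(\theta,z)+\int_{\{a\le-q\}}\big[u(q+a)-\partial^-_rv(\theta,r,0)\big]\nu(da).\label{Dh}
\end{align}
The first line gives $Dh\le1+\theta$. The last integral in \eqref{Dh} vanishes for $q>\ell$ and is always at least $-p(L-1)$. Hence $Dh\ge c_0$ for $q\le\ell$, and (ii) holds. It follows that every minimizer of $h$ on $I(z)$ has depth at least $q\wedge\beta$, and that $S_+\cap\{q\le\beta\}\subset Z(\theta)$. For $q>\ell$, $Dh$ is nondecreasing in $\theta$. So is $h(\theta,z-y\ee)-h(\theta,z)$ when $q-y\ge\beta$, and therefore $Z(\theta)$ increases with $\theta$.

\smallskip{\it Step 2: conditions} (a) {\it and} (c). By \eqref{MhF} and the concavity of $F$, the function $Mh+F$ is nonincreasing in $q$, and it vanishes at $r=0$. Let $r_1<r_2$. Using at $(r_2,q)$ the purchase that is optimal at $(r_1,q)$, we see that the slopes of $Mh(s)$ in $r$ are at most $m+u(-K)+ms$. Next let $y$ be optimal at $(r_2,q)$. If $y\le r_1$, it can be used at $(r_1,q)$ at no greater cost. If $y>r_1$, then
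\[
h(s,r_2-y,q-y)\ge-F(q-y)\ge-F(q-r_1)=h(s,0,q-r_1).
\]
In both cases $Mh(s,r_2,q)\ge Mh(s,r_1,q)$. Integration in $s$ gives (a) for $\tilde v$. At $q=0$ we have $\partial_\theta\tilde v=mr+Pv-\tilde v$. The slopes of the right side in $r$ are at most $m+L$, which gives (c).

\smallskip{\it Step 3: condition} (b). Fix $s$ and let $C:=C_0e^{27s}$. The map $q\mapsto(q+a)^+$ is convex and $1$-Lipschitz, and $v$ is nonincreasing in $q$. The midpoint inequality then shows that
\begin{equation}\label{trunc}
z\mapsto v(s,r,(q+a)^+)\quad\mbox{is $C$-regular for every $a$.}
\end{equation}
So $h(s)$ is $3C$-regular. The maps $z\mapsto z-\alpha(r\wedge q)\ee$, $\alpha\in[0,1]$, are $3$-Lipschitz and parametrize $I(z)$. Hence $Mh(s)$ is $9C$-Lipschitz.

Let $z\in S^\circ$, and write a minimizer on $I(z)$ as $z-\alpha r\ee$ with $\alpha\in[0,1]$. Its depth is positive by Step 1. For $z'=(r',q')$ near $z$ we therefore have
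\[
Mh(s,z')\le h(s,z'-\alpha r'\ee),
\]
with equality at $z'=z$. The linear map on the right has norm at most $3$. Thus the continuous function $Mh(s)-27C|\cdot|^2/2$ is locally touched from above by a concave function at every point of $S^\circ$, and so it is concave. Since $F$ is concave and $1$-Lipschitz, $Mh(s)+F$ is $27C$-regular. Integration gives (b).

\smallskip{\it Step 4: condition} (d). We claim that
\[
D(Mh)(s,z)=N(s):=Dh(s,z){\bf 1}_{Z(s)}(z).
\]
If $z\notin Z(s)$, then $Mh(s,z-y\ee)$ is constant for small $y\ge0$. If $z\in Z(s)$, then $Mh\le h$ gives $D(Mh)\le Dh$. Also $Mh(s,z-y\ee)=h(s,z-y'\ee)$ with $y'\ge y$, and $y'\to0$ as $y\to0$ by uniqueness of the minimizer. The difference quotient of $Mh$ at $y$ is therefore at least that of $h$ at $y'$. This proves the claim.

Clearly $0\le N(s)\le1+s$. Hence $\tilde\psi(\theta):=D(\tilde v-F)(\theta,z)=\int_0^\theta e^{s-\theta}N(s)ds$ lies in $[0,\theta]$, and for a.e.\ $\theta$,
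\[
\tilde\psi'(\theta)=e^{-\theta}N(\theta)+\int_0^\theta e^{s-\theta}\big[N(\theta)-N(s)\big]ds .
\]
If $q>\ell$, then $N$ is nondecreasing by Step 1, so $\tilde\psi'\ge e^{-T}N\ge e^{-T}\tilde\psi$. If $q\le\ell$, then $N=Dh\ge c_0$. In this case \eqref{Dh}, (c) and (d) give $N(\theta)-N(s)\ge-p(L+m)(\theta-s)$. Since $\int_0^\theta se^{-s}ds\le1-e^{-T}$, we obtain $\tilde\psi'\ge c_1\ge(c_1/T)\tilde\psi$. This proves (d), and also (iv) with $\gamma:=\min(e^{-T},c_1/T)$.
\end{proof}

From now on $v$ denotes the fixed point.

\section{Solution of the Execution Problem}

For $z=(r,q)\in S$ let $q_-:=(q-r)^+$. We parametrize $I(z)$ by depth, writing $z[\eta]:=(r-q+\eta,\eta)$ for $\eta\in[q_-,q]$. Define
\[
A(\theta,z):=\mathop{\rm argmin}_{q_-\le\eta\le q}h(\theta,z[\eta]),\qquad \Theta(z):=\{\theta\in(0,T):A(\theta,z)\subset(q_-,q)\}.
\]
The correspondence $A$ has a closed graph. By Proposition \ref{prop-red}(ii), $A(\theta,z)=\{q\}$ if $q\le\beta$. If $q>\beta$, then $A(\theta,z)\subset[\beta,q]$ and $A(0,z)=\{\beta\vee q_-\}$.

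\begin{lem}\label{lem-mono}
{\rm(i)} If $\theta_1<\theta_2$ and $\eta_i\in A(\theta_i,z)$, then $\eta_1\le\eta_2$. In particular, $A(\theta,z)$ is a singleton for all but countably many $\theta$, and $\Theta(z)$ is an open interval.

{\rm(ii)} Let $p>0$, $\theta>0$ and $\eta\in A(\theta,z)\cap(q_-,q)$. Then $h(\theta,z[\cdot])$ is differentiable at $\eta$, and
\[
\eta>\beta,\qquad\Psi(\theta,z[\eta])=-f(\eta)>0 .
\]

{\rm(iii)} Let $p>0$, $0<\theta_1<\theta_2$ and $\eta_i\in A(\theta_i,z)\cap(q_-,q)$. Then
\begin{equation}\label{speed}
\eta_2-\eta_1\ge\frac{\gamma|f(\eta_1)|}{2C_1}\,(\theta_2-\theta_1)>0 .
\end{equation}
\end{lem}

\begin{proof}
(i) Suppose that $\eta_2<\eta_1$. Then $\eta_2\ge\beta$, and
\[
h(\theta,z[\eta_2])-h(\theta,z[\eta_1])=\int_{\eta_2}^{\eta_1}f(\eta)d\eta+\int_{\eta_2}^{\eta_1}\Psi(\theta,z[\eta])d\eta .
\]
The first integral is negative, and the sum is nonnegative at $\theta_1$. So the second integral is positive at $\theta_1$, and by Proposition \ref{prop-red}(iv) it is strictly larger at $\theta_2$. This contradicts $\eta_2\in A(\theta_2,z)$.

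(ii) The left derivative of a semiconcave function is at least its right derivative. At an interior minimum both therefore vanish, and so $f(\eta)+\Psi(\theta,z[\eta])=0$. By \eqref{psi}, $\psi(\theta,\cdot)>0$ at all depths in $(0,\beta)$. As $p>0$, this gives $\Psi>0$ at depth $\beta$, which excludes $\eta=\beta$.

(iii) By (ii) and Proposition \ref{prop-red}(iv), $Dh(\theta_2,z[\eta_1])\ge\gamma(\theta_2-\theta_1)|f(\eta_1)|$, whereas $Dh(\theta_2,z[\eta_2])=0$. By semiconcavity, $\eta\mapsto Dh(\theta_2,z[\eta])+2C_1\eta$ is nondecreasing. Since $\eta_1\le\eta_2$, \eqref{speed} follows.
\end{proof}

By (i) and the closed graph, $s\mapsto\max A(T-s,z)$ is nonincreasing and left continuous, with right limits $\min A(T-s,z)$. Also $\max A$ is upper semicontinuous, hence Borel. We can thus define an admissible strategy recursively by
\begin{equation}\label{pistar}
\pi^*_s:=\pi^*_{\tau_i}+Q_{\tau_i}-\max A(T-s,\zeta^*_i),\quad \tau_i<s\le\tau_{i+1}\wedge T,\qquad \zeta_i^*:=(K-\pi^*_{\tau_i},Q_{\tau_i}).
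\end{equation}

\begin{thm}\label{thm-ver}
Assume {\rm(A1)} and {\rm(A2)}. Then
\begin{equation}\label{V}
V(t,x,k,q)=x(K-k)+v(T-t,K-k,q),
\end{equation}
and $\pi^*$ is the unique optimal strategy. Every sequence of admissible strategies along which $J$, $J^1$ or $\hat J$ tends to $V$ converges to $\pi^*$ in $L^1(ds\otimes\PP)$.
\end{thm}

\begin{proof}
Let $\pi$ be admissible. Put $R:=K-\pi$ and $\zeta_i:=(R_{\tau_i},Q_{\tau_i})$. For $s\in(\tau_i,\tau_{i+1}]$ let $\xi_s:=\zeta_i$ and $\Xi_s:=(R_s,Q_{s-})$. Both processes are predictable, and $\Xi_s\in I(\xi_s)$.

By integration by parts, the terms of $\hat J$ that contain $X$ add up to $xR_t+\E\int_t^TmR_sds$. The premium paid on $[\tau_{i-1},\tau_i)$ is $F(\xi_{\tau_i})-F(\Xi_{\tau_i})$. The premium paid from the last order on, terminal cost included, is
\[
F(\xi_T)-F(\Xi_T)+v_0(\Xi_T)=v_0(\xi_T),
\]
because $v_0-F$ is constant on $I(\xi_T)$. Since $\xi$ is piecewise constant, almost surely
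\[
v_0(\xi_T)=v(T-t,\zeta_0)-\int_t^T\partial_\theta v(T-s,\xi_s)ds+\sum_{t<\tau_i<T}\big[v(T-\tau_i,\zeta_i)-v(T-\tau_i,\xi_{\tau_i})\big].
\]
The terms attached to $\tau_i$ therefore add up to $v(T-\tau_i,\zeta_i)-F(\Xi_{\tau_i})-w(T-\tau_i,\xi_{\tau_i})$, which is bounded. By the compensation formula, their sum has the same expectation as
\[
\int_t^T\big[Pv(T-s,\Xi_s)-F(\Xi_s)-w(T-s,\xi_s)\big]ds .
\]
Collecting terms and using \eqref{red}, we obtain
\begin{equation}\label{regret}
\hat J(\pi)=xR_t+v(T-t,\zeta_0)+\E\int_t^T\big[h(T-s,\Xi_s)-Mh(T-s,\xi_s)\big]ds .
\end{equation}
The integrand is nonnegative, and it vanishes for $\pi^*$. With \eqref{sameinf}, this proves \eqref{V} and the optimality of $\pi^*$.

Since $V\le\hat J\le J^1\le J$, it remains to consider a sequence with $\hat J(\pi^n)\to V$. Each subsequence has a further subsequence along which the integrand in \eqref{regret} tends to zero a.e. Suppose that $\zeta^n_i\to\zeta_i^*$ a.s.\ on $\{\tau_i<T\}$, as is the case for $i=0$. For a.e.\ $s\in(\tau_i,\tau_{i+1}\wedge T]$, every limit point of $\Xi^n_s$ minimizes $h(T-s,\cdot)$ on $I(\zeta^*_i)$. Hence $\pi^n_s\to\pi^*_s$ by Lemma \ref{lem-mono}(i). By compensation again,
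\[
\E\big[|\pi^n_{\tau_{i+1}}-\pi^*_{\tau_{i+1}}|{\bf 1}_{\{\tau_{i+1}<T\}}\big]=\E\int_{\tau_i\wedge T}^{\tau_{i+1}\wedge T}|\pi^n_s-\pi^*_s|ds\to0 .
\]
So $\zeta^n_{i+1}\to\zeta^*_{i+1}$ a.s.\ on $\{\tau_{i+1}<T\}$ along a further subsequence. A diagonal argument and bounded convergence give the convergence in $L^1$. Uniqueness follows by taking a constant sequence and using left continuity.
\end{proof}

The last assertion shows that $\pi^*$ does not depend on our conventions about blocks. It is the limit of all minimizing sequences of the problem as originally posed.

\section{Classical Solutions of the HJB Equation}

Substituting \eqref{V} into the two operators and using \eqref{red}, we find
\begin{equation}\label{LM}
\sL[V]=h-Mh\ge0,\qquad \sM[V]=\psi\ge0 .
\end{equation}
Thus the inaction region is $\cO:=\{(\theta,z)\in(0,T]\times S_+:\psi(\theta,z)>0\}$. By semiconcavity, $\psi(\theta,z)$ is the supremum over small $y>0$ of $[w(\theta,z-y\ee)-w(\theta,z)]/y-C_1y$. Hence $\psi$ is lower semicontinuous, and $\cO$ is relatively open. By Proposition \ref{prop-red}, $\cO$ contains all points of $(0,T]\times S_+$ with $q<\beta$, and
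\begin{equation}\label{OZ}
(\theta,z)\in\cO\quad\Longrightarrow\quad z\in Z(\theta)\quad\Longrightarrow\quad Mh(\theta,z)=h(\theta,z).
\end{equation}
Also $Mh=h$ at $q=0$. So $V$ satisfies \eqref{QVI} at every point, and the only question is its differentiability.

For a $C$-regular function $\varphi$ and $z\in S^\circ$, we measure the kink in the trading direction by
\[
\kappa\varphi(z):=\lim_{y\downarrow0}\frac{2\varphi(z)-\varphi(z+y\ee)-\varphi(z-y\ee)}y\ \ge0 .
\]
Given $q$ and order sizes $a_1,\dots,a_n$, we write $q_j:=q+a_1+\cdots+a_j$.

\begin{lem}\label{lem-kink}
Let $\theta>0$ and $z=(r,q)\in S^\circ$. Let $a_1,\dots,a_n$ be atoms of $\nu$ such that $q_n=0$ and $(\theta,r,q_j)\in\cO$ for $1\le j<n$. Then $\kappa h(\theta,z)>0$. If also $(\theta,z)\in\cO$, then $\kappa v(\theta,z)>0$.
\end{lem}

\begin{proof}
For a given $n$, the first assertion implies the second. Indeed, $\cO$ is open, so the hypotheses hold at all times $s$ slightly below $\theta$. For these $s$ we have $Mh(s,z)=h(s,z)$ by \eqref{OZ}. Since $Mh\le h$ everywhere, $\kappa(Mh)(s,z)\ge\kappa h(s,z)>0$. For the other $s$ we have $\kappa(Mh)(s,z)\ge0$. Hence
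\[
\kappa v(\theta,z)=\int_0^\theta e^{s-\theta}\kappa(Mh)(s,z)ds>0 .
\]

We prove the first assertion by induction on $n$. Let $\varphi_a(r,q):=v(\theta,r,(q+a)^+)$. Then $\kappa h(\theta,z)=\int\kappa\varphi_a(z)\nu(da)$, and the integrand is nonnegative by \eqref{trunc}. It is enough to show that $\kappa\varphi_{a_1}(z)>0$. If $n>1$, this number is $\kappa v(\theta,r,q_1)$, which is positive by the second assertion for $n-1$. If $n=1$, the numerator in $\kappa\varphi_{a_1}(z)$ is
\[
\big[2v(\theta,r,0)-v(\theta,r+y,0)-v(\theta,r-y,0)\big]+\big[v(\theta,r+y,0)-v(\theta,r+y,y)\big].
\]
The first bracket is at least $-C_1y^2$. As $v-e^{-\theta}v_0$ is nonincreasing in $q$, the second is at least $e^{-\theta}(u(-r)-1)y+o(y)$. Since $u(-r)>1$, the proof is complete.
\end{proof}

To apply the lemma we need sequences of orders that stay in the inaction region, whose shape above $\beta$ is not known. We call $a_1,\dots,a_n$ a {\it descent} from $(\theta,r,q)$ if $(\theta,r,q_j)\in\cO$ for $1\le j\le n$ and $0<q_n<\beta$. The empty sequence is allowed when $0<q<\beta$.

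\begin{lem}\label{lem-descent}
Let $\theta>0$ and $z\in S_+$. If $\psi(\theta,z)>0$ or $\Psi(\theta,z)>0$, then there is a descent from $(\theta,z)$ with steps in ${\rm supp}\,\nu$. If the atoms of $\nu$ are dense in its support, the steps can be taken to be atoms. A descent from $(\theta,z)$ is also a descent from all nearby points.
\end{lem}

\begin{proof}
If $\Psi(\theta,z)>0$, one step in the support leads into $\cO$, so we may assume that $\psi(\theta,z)>0$. Suppose that $q\ge\beta$. Then $f(q)\le0$ and $\Psi$ is nondecreasing in $\theta$, so \eqref{psi} gives $\psi(\theta,z)\le(1-e^{-\theta})\Psi(\theta,z)$. Hence there is $a\in{\rm supp}\,\nu$ with
\[
\psi(\theta,r,q+a)\ge\frac{\psi(\theta,r,q)}{1-e^{-\theta}} .
\]
We repeat this step as long as the depth is at least $\beta$. The procedure stops because $\psi\le\theta$. The other assertions follow from the openness of $\cO$.
\end{proof}

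Suppose now that $\nu$ has atoms $a_+>0$ and $-a_-<0$, and let
\[
\Gamma:=\{ja_--ia_+:\ i,j=0,1,2,\dots\}.
\]
Starting from a depth in $\Gamma\cap(0,\beta)$, subtract $a_-$ whenever the depth is at least $a_-$, and add $a_+$ whenever it lies in $(0,a_-)$. In the first case $j\ge1$, and in the second $i\ge1$, so each step lowers $i+j$ by one. Since $a_++a_-\le2\ell<\beta$, the depth stays in $(0,\beta)$ until it is exactly $0$. Lemma \ref{lem-kink} therefore gives the following statement, for $\theta>0$ and $z\in S^\circ$:
\begin{equation}\label{key}
\begin{minipage}{0.82\textwidth}\it
If a descent from $(\theta,z)$ consists of atoms and ends in $\Gamma$, then $\kappa h(\theta,z)>0$. If also $(\theta,z)\in\cO$, then $\kappa v(\theta,z)>0$.
\end{minipage}
\end{equation}

\begin{defn}\label{defn}
(i) The law $\nu$ is {\it incommensurable} if its atoms are dense in its support and include $a_+>0>-a_-$ with $a_+/a_-$ irrational. Then $\Gamma$ is dense in $\R$.

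(ii) The law $\nu$ has {\it lot size} $\delta>0$ if it is supported in $\delta\Z$ and has atoms $a_+>0>-a_-$ with $a_+/\delta$ and $a_-/\delta$ coprime. Then $\Gamma=\delta\Z$.
\end{defn}

We can now decide when $V$ is smooth.

\begin{thm}\label{thm-classical}
Assume {\rm(A1)} and {\rm(A2)}.

{\rm(i)} $V$ is a classical solution of the QVI if and only if $\nu$ has no atom in $[-\ell,0)$.

{\rm(ii)} If $\nu$ is incommensurable, then for all $t<T$ and $x>0$ the points $(k,q)$ at which $V(t,x,\cdot,\cdot)$ is not differentiable are dense in the inaction region at time $t$.
\end{thm}

\begin{proof}
For (ii), let $(\theta,z)\in\cO$ and take a descent of atoms from Lemma \ref{lem-descent}. After an arbitrarily small change of $z$, we have $z\in S^\circ$ and the descent ends in $\Gamma$. Then $\kappa v(\theta,z)>0$ by \eqref{key}.

If $-b<0$ is an atom, Lemma \ref{lem-kink} with $n=1$ gives $\kappa v(\theta,r,b)>0$ for all $\theta>0$ and $0<r<K$. So $V$ is not a classical solution.

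Assume now that there is no negative atom. For a Lipschitz function $\varphi$ on $S$ and $z\in S$, let
\[
\omega\varphi(z):=\lim_{\eps\downarrow0}\ \mathop{\rm ess\,sup}_{z',z''\in S\cap B(z,\eps)}|\nabla\varphi(z')-\nabla\varphi(z'')| .
\]
This is a seminorm in $\varphi$. By Fubini's theorem and dominated convergence, it is subadditive under integrals of uniformly Lipschitz families. If $\omega\varphi(z)<\eps$, then near $z$ the function $\varphi$ is the sum of a linear and an $\eps$-Lipschitz function. Conversely, such a sum has $\omega\varphi(z)\le2\eps$. In particular, $\varphi$ is $C^1$ up to the boundary if and only if $\omega\varphi\equiv0$. Put
\[
\bar\omega(\theta):=\sup\{\omega v(s,z):s\le\theta,\ z\in S\}\le2C_1 .
\]

Fix $z\in S$. The map $(r',q')\mapsto(r',(q'+a)^+)$ is affine and $1$-Lipschitz on a neighborhood of $z$ in $S$, unless $a=-q<0$. This exception is $\nu$-null, so $\omega h(s,\cdot)\le2\bar\omega(s)$ on $S$. We claim that, with an absolute constant $C$,
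\begin{equation}\label{omega}
\omega(Mh)(s,z)\le C\bar\omega(s)\qquad\mbox{whenever $A(s,z)$ is a singleton.}
\end{equation}
If $q<\beta$, then $Mh=h$ near $z$ and the claim is clear. Let $q\ge\beta$ and $\eps>2\bar\omega(s)$. We use the coordinates $(r,d)$, where $d=q-r$ is constant on $I(z)$, and write $\bar h$ for $h(s,\cdot)$ in these coordinates. The minimizer $(r^*,d)$ has positive depth. It therefore has a rectangular neighborhood $B_1\times B_2$ in $[0,K]\times\R$ on which the slopes of $\bar h$ in the two variables are within $2\eps$ of two constants $\lambda_1,\lambda_2$. Since $A$ has a closed graph, for $(r',d')$ near $(r,d)$ we have
\[
Mh(s)=\min\{\bar h(\varrho,d'):\ \varrho\in B_1,\ \varrho\le r'\}.
\]
The slopes of this function in $d'$ are within $2\eps$ of $\lambda_2$. For its slopes in $r'$ there are three cases. If $r^*<r$, they vanish near $z$, as one sees by shrinking $B_1$. If $r^*=r$ and $\lambda_1<-2\eps$, the minimum is at $\varrho=r'$, and they are within $2\eps$ of $\lambda_1$. If $r^*=r$ and $\lambda_1\ge-2\eps$, we have the running minimum of a function with slopes at least $-4\eps$, so they lie in $[-4\eps,0]$. This proves \eqref{omega}.

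By Lemma \ref{lem-mono}(i), \eqref{omega} holds for all but countably many $s$. From $v=\Phi v$ we obtain $\bar\omega(\theta)\le C\int_0^\theta\bar\omega(s)ds$, and Gronwall's lemma gives $\bar\omega\equiv0$. So $v(\theta,\cdot)\in C^1(S)$. Finally, $\partial_\theta v=Mh-w$ is bounded, continuous, and uniformly Lipschitz in $z$. Hence $\nabla v$ is uniformly Lipschitz in $\theta$, and thus jointly continuous. By \eqref{V}, \eqref{LM} and \eqref{OZ}, $V$ is a classical solution.
\end{proof}

\begin{rem}
If $p=0$, there is no descent with steps in ${\rm supp}\,\nu$ from a depth $q\ge\beta$. By Lemma \ref{lem-descent}, $\psi=\Psi=0$ at such depths. The inaction region is then $\{q<\beta\}$. At each $\tau_i$ the investor buys as much of the excess over $\beta$ as she still needs, and she does nothing in between. Everything in the next section is thus caused by the cancellations, however rare they are.
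\end{rem}

\section{Description of the Block Trades}

In this section $p>0$. The $i$-th {\it active period} of the optimal strategy is
\[
\mathbb I_i:=\{s\in(\tau_i,\tau_{i+1}\wedge T):\ \pi^*_{\tau_i}<\pi^*_s,\ \pi^*_{s+}<K\}=\{s\in(\tau_i,\tau_{i+1}\wedge T):\ T-s\in\Theta(\zeta^*_i)\}.
\]
It is an open interval, possibly empty, and it contains no order. It runs from the first purchase at or after $\tau_i$ until the next order, the completion of the target, or the deadline. The depths visited during this period lie in $E(\zeta_i^*)$, where $E(z)$ is the compact set
\[
E(z):=\bigcup_{0\le\theta\le T}A(\theta,z).
\]

\begin{prop}\label{prop-E}
{\rm(i)} If $\nu$ is incommensurable, then $E(z)$ is nowhere dense for every $z\in S$.

{\rm(ii)} If $\nu$ has lot size $\delta$, then $A(\theta,z)\cap\delta\Z=\emptyset$ for all $z\in S$ and $\theta\in\Theta(z)$.
\end{prop}

\begin{proof}
Let $\theta>0$ and $\eta\in A(\theta,z)\cap(q_-,q)$, so that $z[\eta]\in S^\circ$. By Lemma \ref{lem-mono}(ii),
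\begin{equation}\label{nokink}
\kappa h(\theta,z[\eta])=0,
\end{equation}
and $\Psi(\theta,z[\eta])>0$. In both cases Lemma \ref{lem-descent} gives a descent of atoms from $(\theta,z[\eta])$. In case (ii), if $\eta\in\delta\Z$, this descent ends in $\Gamma$, and \eqref{key} contradicts \eqref{nokink}.

In case (i), suppose that $E(z)$ contains an open interval, and take $\eta$ in it. Then $\beta\vee q_-<\eta<q$, so $\eta\notin A(0,z)$. By Lemma \ref{lem-mono}(iii), $\eta\in A(\theta,z)$ for exactly one $\theta$. Fix a descent of atoms $a_1,\dots,a_n$ from $(\theta,z[\eta])$. Choose $\eta_j\to\eta$ in the interval with $\eta_j+a_1+\cdots+a_n\in\Gamma$, and choose $\theta_j$ with $\eta_j\in A(\theta_j,z)$. The closed graph forces $\theta_j\to\theta$. For large $j$ the same sequence is a descent from $(\theta_j,z[\eta_j])$, and again \eqref{key} contradicts \eqref{nokink}.
\end{proof}

Kinks need atoms, but the gaps that they create in $E(z)$ survive smoothing. Fix $u,m,K,T,\ell$, and let $\cD$ be the set of probability densities on $[-\ell,\ell]$ that satisfy (A2) and have $p>0$. By Remark \ref{rem-A}, $\cD$ is open among the probability densities in $L^1$, hence a Baire space, and it is nonempty for small $m$.

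\begin{prop}\label{prop-generic}
There is a dense $G_\delta$ subset $\cD_0$ of $\cD$ such that, for every density in $\cD_0$ and every $z\in S$, the set $E(z)$ is nowhere dense.
\end{prop}

\begin{proof}
Let $\nu_j\to\nu$ weakly, where all these laws satisfy (A2). The fixed points $v_j$ are uniformly bounded and uniformly Lipschitz in $(\theta,z)$. Every locally uniform limit point is a fixed point of the map $\Phi$ for $\nu$. By the Arzel\`a--Ascoli theorem and uniqueness, $v_j\to v$ and $h_j\to h$ locally uniformly. Hence $A$ has a closed graph jointly in $(\nu,\theta,z)$.

Let $\mathcal B_n$ be the set of laws satisfying (A2) for which some $E(z)$ with $q\le n$ contains a closed interval of length $1/n$. If $\nu_j\in\mathcal B_n$ in the situation above, then $\nu\in\mathcal B_n$. Indeed, along a subsequence the states and the intervals converge, and each point of the limit interval is a limit of minimizers. In particular, $\mathcal B_n\cap\cD$ is closed in $\cD$.

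We show that it has empty interior. Let $\nu\in\cD$. Let $\alpha$ be a purely atomic law whose atoms are dense in $[-\ell,\ell]$ and include $\ell$ and $-\ell/\sqrt2$, and let $\alpha_j$ be densities on $[-\ell,\ell]$ that converge weakly to $\alpha$. For small $\eps>0$, all the laws $(1-\eps)\nu+\eps\alpha$ and $(1-\eps)\nu+\eps\alpha_j$ satisfy (A2). The first one is incommensurable, so it is not in $\mathcal B_n$ by Proposition \ref{prop-E}. Hence $(1-\eps)\nu+\eps\alpha_j\in\cD\setminus\mathcal B_n$ for large $j$. This density is within $2\eps$ of $\nu$ in $L^1$. We may therefore take $\cD_0:=\cD\setminus\bigcup_n\mathcal B_n$.
\end{proof}

Following \cite[Remark 7.5]{MWZ}, we look at the inaction region along the line on which the investor moves. For $s\in(\tau_i,\tau_{i+1}\wedge T)$ let
\[
O_s:=\big\{y:\ 0\le y<(K-\pi^*_{\tau_i})\wedge Q_{\tau_i},\ \ \sM[V](s,X_s,\pi^*_{\tau_i}+y,Q_{\tau_i}-y)>0\big\}.
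\]
The next theorem is our main result.

\begin{thm}\label{thm-main}
Assume {\rm(A1)} and {\rm(A2)}, and suppose that $\nu$ is incommensurable or has a density in $\cD_0$. Then for every initial state, almost surely, every nonempty active period $\mathbb I_i$ has the following properties.

{\rm(i)} The jump times of $\pi^*$ are dense in $\mathbb I_i$.

{\rm(ii)} $\pi^*$ is strictly increasing on $\mathbb I_i$ and has a positive derivative almost everywhere. The set $\{Q_s:s\in\mathbb I_i\}$ is nowhere dense and has positive Lebesgue measure.

{\rm(iii)} For a residual set of times $s\in\mathbb I_i$, the set $O_s$ has infinitely many components.

\noindent If $\beta<q<\beta+K-k$, then $\mathbb I_0$ is nonempty with probability at least $e^{-(T-t)}$. When $\nu$ has a density in $\cD_0$, the value function is at the same time a classical solution of the QVI.
\end{thm}

\begin{proof}
Let $z:=\zeta^*_i$. By Propositions \ref{prop-E} and \ref{prop-generic}, $E(z)$ is nowhere dense.

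The first sentence of (ii) follows from \eqref{speed}. The measure of the range of a monotone function is the variation of its continuous part, and this gives the second. If $\pi^*$ were continuous on a subinterval of $\mathbb I_i$, then $E(z)$ would contain an interval. This proves (i).

For (iii), enumerate the jump times in $\mathbb I_i$ as $T-\theta_1,T-\theta_2,\dots$. Let $\eta_j^-<\eta_j^+$ be the least and the greatest element of $A(\theta_j,z)$. The intervals $(\eta_j^-,\eta_j^+)$ are disjoint. In each of them choose a point $\eta_j\notin E(z)$.

Let $\theta>\theta_j$. Lemma \ref{lem-mono}(i), applied with the initial state $z[\eta_j^\pm]$, shows that $z[\eta^\pm_j]\in Z(\theta)$. Lemma \ref{lem-mono}(ii) and Proposition \ref{prop-red}(iv) show that $Dh(\theta,z[\eta_j^\pm])>0$. Thus, by \eqref{psi},
\[
\psi(\theta,z[\eta_j^\pm])>0\qquad\mbox{for all }\theta>\theta_j .
\]
On the other hand, $h(\theta,z[\eta_j])>h(\theta,z[\eta_j^-])$ at $\theta=\theta_j$, and hence on some interval $G_j:=(\theta_j,\theta_j+\eps_j)$. By \eqref{OZ}, $\psi(\theta,z[\eta_j])=0$ for $\theta\in G_j$. It follows that $O_{T-\theta}$ has infinitely many components whenever $\theta$ lies in infinitely many $G_j$. By (i), each set $\bigcup_{j\ge n}G_j$ is open and dense in the interval $T-\mathbb I_i$. Their intersection is residual, which proves (iii).

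If $\beta<q<\beta+K-k$, then $A(0,\zeta_0^*)=\{\beta\}\subset(q_-,q)$. By the closed graph, $\Theta(\zeta^*_0)$ contains all small $\theta>0$. So $\mathbb I_0\ne\emptyset$ on the event $\{\tau_1>T\}$. The last assertion is Theorem \ref{thm-classical}(i).
\end{proof}

When orders come in lots, the same mechanism gives a lower bound.

\begin{thm}\label{thm-lot}
Assume {\rm(A1)} and {\rm(A2)}, and let $\nu$ have lot size $\delta$. If the continuous part of $\pi^*$ increases by $\Delta$ on a subinterval of an active period, then $\pi^*$ has at least $\Delta/\delta-1$ blocks in that subinterval.
\end{thm}

\begin{proof}
If there are $n<\infty$ blocks, they cut the subinterval into at most $n+1$ open intervals. On each of these $Q$ is continuous, and it avoids $\delta\Z$ by Proposition \ref{prop-E}(ii). Hence $\Delta\le(n+1)\delta$.
\end{proof}

\begin{exa}\label{exa}
Let $u(q)=e^{-q}$, so that $U(x,q)=x+e^{-q}$ and $g(x,y)=xy+e^y-1$. Take
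\[
K=T=\ell=1,\qquad m=0.04,\qquad \nu(\{a\})=0.99,\quad \nu(\{-1\})=0.01,\qquad \tfrac12\le a\le1,
\]
and start from $t=0$, $k=0$, $q=3$. There is a constant $c>0$, independent of $a$, such that the following holds on the event that no order arrives, which has probability $e^{-1}$.
\begin{itemize}
\item If $a$ is irrational, $\pi^*$ has a dense set of blocks in $(0.991,1)$.
\item If $a$ is rational with reduced denominator $n$, $\pi^*$ has at least $cn-1$ blocks in $(0.991,1)$.
\end{itemize}

To see this, note that $f(q)=\rho e^{-q}-0.04$ with $\rho=1-0.99e^{-a}-0.01e\in[0.37,0.61]$. Thus $\beta=\log(25\rho)\in(2,3)$. The left side of (A2)(ii) exceeds $0.09$, and the right side is less than $0.07$. So (A2) holds, and by \eqref{c01} we may take $\gamma=0.02/e$ for all $a$.

Let $z=(1,3)$ and $0<\theta<0.009$. Then $Dh(\theta,z)\le f(3)+\theta<0$, and $q_-=2<\beta$. Hence $\theta\in\Theta(z)$, and the first assertion follows from Theorem \ref{thm-main}. For $\eta\in A(\theta,z)$ we have $1<\eta-1<2$, and $f(2)>0.01$. Lemma \ref{lem-mono}(ii) and \eqref{psi} give
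\[
|f(\eta)|=\Psi(\theta,z[\eta])\ge0.01\,\psi(\theta,\eta-2,\eta-1)\ge10^{-4}(1-e^{-\theta}).
\]
By \eqref{speed}, the continuous part of $\pi^*$ increases on $(0.991,1)$ by at least
\[
c:=\frac{10^{-4}\gamma}{2C_1}\int_0^{0.009}(1-e^{-\theta})d\theta .
\]
If $a$ has reduced denominator $n$, the lot size is $1/n$, and Theorem \ref{thm-lot} applies.
\end{exa}

\begin{rem}
(i) Smoothness of the density gives no bound on the number of blocks. Take Example \ref{exa} with $a$ irrational, and fix $N$. Choose $\theta_0<\cdots<\theta_N$ in $\Theta(z)$ and depths $\eta_j\notin E(z)$ with $\max A(\theta_{j-1},z)<\eta_j<\min A(\theta_j,z)$. Replace the two atoms by narrow $C^\infty$ bumps of the same masses inside $(-1,1)$. Condition (A2) persists by Remark \ref{rem-A}, and the properties of the $\eta_j$ persist by the joint closed graph in the proof of Proposition \ref{prop-generic}. If no order arrives, the new optimal strategy crosses each $\eta_j$ by a different block.

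(ii) We have not decided whether a single $C^\infty$ density can give infinitely many blocks, nor whether the order $1/\delta$ is also an upper bound. The results concern the structure of the optimizer. The block sizes are summable, and we make no claim about the cost of smoothing them out.
\end{rem}

\end{document}
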